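# A short proof of consistency of the objective general index

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bando, Sei and Yata gave an exponential tail bound for the sample objective general index of a high-dimensional normal population, and deduced strong consistency. We give a short proof of their theorem with explicit constants. It rests on one inner product taken in the defining equation and on the moment generating function of a squared normal variable. The same argument shows that their conditions for strong consistency can be weakened.

## 1 Introduction

To rank objects measured on several variables, one usually forms a weighted sum of the variables. The objective general index (OGI) of Sei [9] chooses the weights by scaling the covariance matrix so that its row sums equal one. When the number $p$ of variables is large, one needs to know how large the sample size $n$ must be for these weights to be estimated well.

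The main theorem of Bando, Sei and Yata [1, Theorem 2] bounds the tail of the estimation error for normal samples. It gives strong consistency if $p^2\log p/n\to0$ and the scaled variances are bounded. The proof is omitted in [1], where it is attributed to large deviation theory. We have not had access to the text of the journal version [2], so we cannot make a line-by-line comparison with it.

Our aim is a complete and elementary proof. One inner product bounds the estimation error by the error in the row sums of the sample covariance matrix. The latter has an exact expression in one chi-square variable and one normal vector. These two steps give weak consistency, strong consistency and the tail bound at every level $\varepsilon\le1$. They involve no localization of a minimizer, no rate function, no spectral estimate for a random matrix and no union bound over coordinates. A second use of the same inner product extends the bound to $\varepsilon>1$ with the same constant.

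The tools are classical. Bounding the distance to a minimizer by a gradient is standard for self-concordant functions [7], and inequality (7) below is a special case that we verify directly. Related estimates are used for computing diagonal scalings in [3, 11] and for M-estimators in [8]. Our decomposition of the data matrix is the usual regression decomposition of Wishart theory [6, Section 3.2]. Lemma 3 adapts the argument that the resolvent of a monotone map is nonexpansive [5].

Section 2 fixes the notation and Section 3 states the results. They are proved in Section 4. Section 5 records a by-product.

## 2 Problem setting

Let $n>p$. Let $X\in\mathbb R^{n\times p}$ have independent $N(0,\Sigma)$ rows, where $\Sigma=(\sigma_{ij})$, and put $S=X^\top X/n$. We write $\mathbf 1$ for the all-one vector and $\|\cdot\|$ for the Euclidean norm. Division of vectors is coordinatewise.

**Definition 1** ([9])**.** The *objective weight* $w$ and the *sample objective weight* $\hat w$ are the positive solutions of
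$$
\Sigma w=\frac{\mathbf 1}{w},\qquad S\hat w=\frac{\mathbf 1}{\hat w}. \tag{1}
$$

The loss $\|\hat w/w-\mathbf 1\|$ is unchanged by rescaling the variables. As in [1], we therefore take $w=\mathbf 1$, that is, $\Sigma\mathbf 1=\mathbf 1$. Both $p$ and $\Sigma$ may depend on $n$, and $\Sigma$ may be singular.

By Marshall and Olkin [4], $\hat w$ exists and is unique if $v^\top Sv>0$ for every nonzero $v\ge0$. This holds almost surely: the rows of $X$ span the range of $\Sigma$, which contains $\mathbf 1$, so $Xv=0$ forces $\mathbf 1^\top v=0$. The result of [4] is needed only to define the estimator.

Throughout,
$$
\tau=\operatorname{tr}(\Sigma),\qquad m=\max_i\sigma_{ii}.
$$
Since $1$ is an eigenvalue of $\Sigma$, we have $1\le\tau\le mp$.

## 3 Main result

We begin with a bound in terms of the trace. It contains the weak consistency result [1, Theorem 1].

**Theorem 1.** *Let $\Sigma\mathbf 1=\mathbf 1$. For all $n>p$ and $\varepsilon>0$,*
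$$
\mathrm P(\|\hat w-\mathbf 1\|\ge\varepsilon)\le4\exp\left(-\frac{n\varepsilon^2}{8(1+\varepsilon)^2\,p\tau}\right). \tag{2}
$$

The next statement is the main theorem of [1], with the constant $C=1/32$.

**Theorem 2.** *Let $\Sigma\mathbf 1=\mathbf 1$ and $n>p$.*

(i) *If $0<\varepsilon\le1$, or if $\varepsilon>1$ and $p\ge e^{5\varepsilon^2}$, then*
$$
\mathrm P(\|\hat w-\mathbf 1\|\ge\varepsilon)\le4p\exp\left(-\frac{n\varepsilon^2}{32\,mp^2}\right). \tag{3}
$$
*Thus, in the high-dimensional setting where $p\to\infty$ with $n$, the bound (3) holds for every $\varepsilon>0$ and all $n\ge n_0(\varepsilon)$.*

(ii) *If $m=O(1)$ and $p^2\log p/n\to0$, then $\|\hat w-\mathbf 1\|\to0$ almost surely.*

The growth of $p$ is a standing assumption in [1, Section 3]. Without it, Theorem 1 still gives (3) with $8(1+\varepsilon)^2$ in place of $32$, but no single constant works for all $\varepsilon$. To see this, let $p=1$, so that $\hat w=S^{-1/2}$. With probability at least $\{3(1+\varepsilon)\}^{-n}$, every observation has modulus at most $1/(1+\varepsilon)$, and then $\hat w\ge1+\varepsilon$. This probability eventually exceeds $4e^{-Cn\varepsilon^2}$ whenever $C\varepsilon^2>\log\{3(1+\varepsilon)\}$.

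## 4 Proofs

Put
$$
u=\hat w-\mathbf 1,\qquad r=S\mathbf 1-\mathbf 1.
$$
The function $\mathrm E\,e^{\theta\chi_1^2}=(1-2\theta)^{-1/2}$ equals $\sqrt2$ at $\theta=1/4$, and is at most $e^{\theta+2\theta^2}$ for $|\theta|\le1/4$. Markov's inequality with $\theta=\pm\delta/4$ gives the familiar bound
$$
\mathrm P(|\chi_n^2/n-1|\ge\delta)\le2e^{-n\delta^2/8},\qquad0<\delta\le1. \tag{4}
$$

### 4.1 Consistency and the case $\varepsilon\le1$

**Lemma 1.** $\|u\|\le(\max_i\hat w_i)\,\|r\|$.

*Proof.* By (1), $Su+r=\mathbf 1/\hat w-\mathbf 1$. The inner product with $u$ is
$$
u^\top(Su+r)=-\sum_i\frac{u_i^2}{\hat w_i}. \tag{5}
$$
Since $u^\top Su\ge0$, we get $\|u\|^2/\max_i\hat w_i\le-u^\top r\le\|u\|\|r\|$. □

To control $r$, write
$$
X=\frac{g\mathbf 1^\top}{\sqrt p}+Z,\qquad g=\frac{X\mathbf 1}{\sqrt p},\qquad s=\frac{\|g\|^2}{n}. \tag{6}
$$
Then $Z\mathbf 1=0$. Because $\Sigma\mathbf 1=\mathbf 1$, the vector $g$ is $N(0,I_n)$ and is uncorrelated with $Z$, hence independent of it. The rows of $Z$ are independent $N(0,\Gamma)$, where $\Gamma=\Sigma-\mathbf 1\mathbf 1^\top/p$ has trace $\tau-1$.

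**Lemma 2.** *Let $0<\delta\le1$. With probability at least $1-4e^{-n\delta^2/8}$, we have $|s-1|<\delta$ and $\|r\|<\delta\sqrt{p\tau}$.*

*Proof.* The vector $z=Z^\top g/\|g\|$ is orthogonal to $\mathbf 1$, and conditioning on $g$ shows that it is $N(0,\Gamma)$. From $S\mathbf 1=\sqrt p\,X^\top g/n$ and (6),
$$
r=(s-1)\mathbf 1+\sqrt{\frac{ps}{n}}\,z,\qquad\|r\|^2=p(s-1)^2+\frac{ps}{n}\|z\|^2.
$$
So it suffices that $|s-1|<\delta$ and $\|z\|^2\le(\tau-1)n\delta^2/2$. By (4), the first condition fails with probability at most $2e^{-n\delta^2/8}$.

The second condition is automatic if $\tau=1$. Otherwise $\|z\|^2/(\tau-1)$ is a convex combination of $\chi_1^2$ variables, so $\mathrm E\exp\{\|z\|^2/(4(\tau-1))\}\le\sqrt2$ by convexity. By Markov's inequality, the condition fails with probability at most $\sqrt2\,e^{-n\delta^2/8}$. □

*Proof of Theorem 1.* Since $\max_i\hat w_i\le1+\|u\|$, Lemma 1 gives
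$$
\frac{\|u\|}{1+\|u\|}\le\|r\|. \tag{7}
$$
Thus $\|u\|\ge\varepsilon$ implies $\|r\|\ge\varepsilon/(1+\varepsilon)$. Apply Lemma 2 with $\delta=\varepsilon/\{(1+\varepsilon)\sqrt{p\tau}\}$. □

*Proof of Theorem 2(i) for $\varepsilon\le1$, and of Theorem 2(ii).* Since $\tau\le mp$, (2) implies (3) for $\varepsilon\le1$, even with $4$ in place of $4p$. For (ii), treating $p\le n^{1/4}$ and $p>n^{1/4}$ separately gives
$$
\frac{p^2\log n}{n}\le\max\left\{\frac{\log n}{\sqrt n},\ \frac{4p^2\log p}{n}\right\}\to0.
$$
Hence the right side of (2) is $O(n^{-2})$ for each $\varepsilon>0$, and the Borel–Cantelli lemma applies. □

### 4.2 The case $\varepsilon>1$

It remains to keep the constant independent of $\varepsilon$. For this we replace the estimate $\max_i\hat w_i\le1+\|u\|$ by $\max_i\hat w_i\le2$.

Let $h$ be the component of $g$ orthogonal to the columns of $Z$. Put
$$
a=\frac{\|h\|^2}{n},\qquad b=s-a,\qquad q=p\left(b+\frac{(a-1)^2}{a}\right).
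$$
Given $Z$, the variable $nb=\|g-h\|^2$ is chi-square with at most $p$ degrees of freedom. Also $a>0$ almost surely, since $n>p$.

**Lemma 3.** $(1/\hat w_i-1)^2\le S_{ii}\,q$ *for every $i$.*

*Proof.* By (6), $X^\top h=(na/\sqrt p)\mathbf 1$. Hence $y=\sqrt p\,(g-h/a)$ satisfies $X^\top y/n=r$ and $\|y\|^2=nq$. For $v=Xu+y$ we then have
$$
X^\top v/n=Su+r=\mathbf 1/\hat w-\mathbf 1,
$$
and (5) reads
$$
\frac{(v-y)^\top v}{n}=-\sum_i\frac{u_i^2}{\hat w_i}\le0. \tag{8}
$$
Therefore $\|v\|\le\|y\|$. The $i$th column of $X$ has squared norm $nS_{ii}$, so the Cauchy–Schwarz inequality gives the claim. □

*Proof of Theorem 2(i) for $\varepsilon>1$.* Put
$$
\kappa=mp\ge1,\qquad\delta=\frac{\varepsilon}{2\sqrt{p\kappa}},\qquad L=\frac{n\delta^2}{8}.
$$
The right side of (3) is $4pe^{-L}$, so we may assume $L\ge\log p\ge5\varepsilon^2$. Also $p\ge e^{5\varepsilon^2}\ge64\varepsilon^2$, so $\delta\le1/(16\sqrt\kappa)$.

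Since $nS_{ii}/\sigma_{ii}\sim\chi_n^2$, (4) gives
$$
\mathrm P\Big(\max_iS_{ii}>2m\Big)\le2pe^{-n/8}\le2pe^{-L}.
$$
Since $\mathrm E\,e^{nb/4}\le2^{p/2}\le e^p$, Markov's inequality gives
$$
\mathrm P\Big(b>\frac1{16\kappa}\Big)\le\exp\Big(p-\frac{pL}{2\varepsilon^2}\Big)\le\exp\Big(-\frac{pL}{4\varepsilon^2}\Big)\le e^{-L}.
$$
These two events and the exceptional event of Lemma 2 have total probability at most $(2p+5)e^{-L}\le4pe^{-L}$.

Outside them, $\|r\|<\varepsilon/2$ and $|a-1|\le\delta+b\le1/(8\sqrt\kappa)$. In particular $a\ge7/8$, and
$$
S_{ii}\,q\le2\kappa\Big(\frac1{16\kappa}+\frac1{56\kappa}\Big)<\frac14.
$$
Lemma 3 gives $\max_i\hat w_i<2$, and Lemma 1 gives $\|u\|<\varepsilon$. □

## 5 Discussion

It is asked in [1] whether the rate $p^2\log p/n\to0$ can be improved. Identity (8) shows that *$p^2/n\to0$ suffices for strong consistency, with no condition on $m$.* Indeed, $(y-v)^\top v\le\|y\|^2/4$, so
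$$
\frac{\|u\|^2}{1+\|u\|}\le\sum_i\frac{u_i^2}{\hat w_i}\le\frac q4.
$$
For fixed $0<\eta\le1$, the chi-square bounds used above give
$$
\mathrm P(pb>\eta)\le e^{p-n\eta/(4p)},\qquad\mathrm P\big(p(s-1)^2>\eta\big)\le2e^{-n\eta/(8p)}.
$$
Both are summable in $n$ when $p^2/n\to0$. Thus $pb\to0$ and $p(s-1)^2\to0$ almost surely. Since $a=s-b$, it follows that $q\to0$, and hence $\|u\|\to0$, almost surely.

Normality enters only through the distribution of the pair $(g,Z)$. Inequality (7) is deterministic, so for any population a bound on $\|S\mathbf 1-\mathbf 1\|$ below one yields a bound on the error of the weight. Our argument does not address the regime in which $p/n$ tends to a positive constant, which is studied by the replica method in [10].
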